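# Finding First-Order Nash Equilibria of Zero-Sum Games That Have a Value

Claude

*Autonomous unpublished manuscript*

## Abstract

Computing a first-order Nash equilibrium (FNE) of a nonconvex-nonconcave zero-sum game is intractable in general. Efficient methods typically assume a monotonicity-type inequality or curvature bounded away from zero. We show that for polynomial games a qualitative property can replace these assumptions. If an unconstrained game of fixed degree has exactly one FNE whichever linear term is added to its payoff, then an $\epsilon$-FNE can be found with a dimension-free, polynomial number of gradient evaluations. The Hessian may be singular. Over arbitrary compact convex sets, and under a condition on the leading form of the payoff, it is enough that all FNEs of each such perturbed game have the same payoff. For semialgebraic games, every smooth merit function without spurious stationary points requires this property. The algorithm rests on two new properties of the Regularized Nikaido-Isoda (RNI) function, which describe its dependence on the regularization parameter.

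## 1 INTRODUCTION

We study the game in which one player chooses $x\in X\subset\mathbb R^n$ to minimize a smooth payoff $f(x,y)$, and the other chooses $y\in Y\subset\mathbb R^m$ to maximize it. A point $z=(x,y)$ of $Z=X\times Y$ is a *first-order Nash equilibrium* (FNE) if

$$\langle\nabla_xf(z),x'-x\rangle\ge0\quad\forall x'\in X,\qquad \langle\nabla_yf(z),y'-y\rangle\le0\quad\forall y'\in Y.\tag{1}$$

Tsaknakis and Hong (2021) proposed to solve (1) by minimizing the RNI function, whose global minima are the FNEs. Their algorithm approaches a stationary point of that function, which need not be an equilibrium. This leaves a basic question: which games can be solved efficiently through such a reformulation?

Our answer uses a familiar feature of matrix games, namely that all equilibria give the same payoff. Call $f_a(z)=f(z)-\langle a,z\rangle$ a *tilt* of $f$, and say that it *has a value* if it is constant on its set of FNEs. We show how to turn this property into a polynomial convergence rate, without convexity or a lower bound on the singular values of the Hessian.

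### 1.1 Related Work

**Merit Functions.** The RNI function descends from the function of Nikaidô and Isoda (1955), as does the gradient-based variant of Raghunathan et al. (2019). Abernethy et al. (2019) minimize $\|\nabla f\|^2$ and obtain linear rates for sufficiently bilinear games. Tsaknakis and Hong (2021) use a related strong-coupling condition.

The closest work is that of Su, Zhang and Zhao (2026a,b). For objectives on the whole space with *uniformly nonsingular* Hessian, they prove dimension-free linear convergence using a pair of Moreau envelopes. Their gradient formula is an unconstrained counterpart of our Proposition 1. Their hypothesis says that $\nabla f$ has a Lipschitz inverse, and their bound is quadratic in its Lipschitz constant. For polynomials, we need only that the inverse exists, at the price of a sublinear rate.

**Other Tractable Classes, and Hardness.** Positive results also hold under the Minty condition (Anagnostides et al., 2025), the weak Minty condition (Diakonikolas et al., 2021), interaction dominance (Grimmer et al., 2020) and two-sided Polyak-Łojasiewicz (PL) inequalities (Yang et al., 2020). Without structure, the constrained problem is PPAD-hard (Bernasconi and Castiglioni, 2026) and needs exponentially many queries (Bernasconi et al., 2026a). It remains PPAD-hard for quadratic payoffs (Bernasconi et al., 2026b), so low degree alone does not help.

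### 1.2 Contributions

- **Uniqueness suffices for unconstrained polynomial games.** Suppose that $f$ has fixed degree $p$ and $\nabla f$ is a bijection. We find a point with $\|\nabla f\|\le\epsilon$ using $\tilde O((\ell D/\epsilon)^{4p})$ gradients (Theorem 2). Here $D$ is the diameter of a region containing an initial sublevel set of $\|\nabla f\|$, and $\ell$ is the smoothness constant there.
- **A value suffices under constraints, if there are no flat segments.** Theorem 1 covers smooth games over compact convex sets whose tilts have values and have no approximate arithmetic progression of FNEs. The second condition is automatic for polynomials with a definite leading form (Corollary 1).
- **A value is necessary for the merit-function approach.** A semialgebraic game that admits any smooth merit function without spurious stationary points has a value (Proposition 3).

| | Tsaknakis and Hong | Su et al. | This work |
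|---|---|---|---|
| Point found | Near-stationary for RNI | FNE | FNE |
| Main hypothesis | None | Uniformly nonsingular Hessian | Tilts have values |
| Singular Hessian allowed | Yes | No | Yes |
| General convex constraints | Yes | No | Yes, under Assumption 3 |
| Rate | Sublinear | Linear | Sublinear |

Table 1: General guarantees of three Hessian-free merit-function methods.

## 2 THE RNI FUNCTION AND THE VALUE OF A GAME

### 2.1 RNI Formulation

**Assumption 1.** *The sets $X,Y$ are nonempty, compact and convex, and $Z$ has diameter at most $1$. The payoff is $C^1$ near $Z$. On $Z$, its gradient is $1$-Lipschitz and has norm at most $1$.*

The constants are a normalization. If $Z$ has diameter $D$ and $\nabla f$ is $\ell$-Lipschitz with norm at most $\ell D$, replace $f$ by $f(D\,\cdot)/(\ell D^2)$.

We write $\Pi$ for Euclidean projection and $\mathcal N$ for the normal cone. Let $S(a)$ be the set of FNEs of $f_a$. Thus $z\in S(a)$ exactly when

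$$a_x\in\nabla_xf(z)+\mathcal N_X(x),\qquad a_y\in\nabla_yf(z)-\mathcal N_Y(y).\tag{2}$$

Put $F=(\nabla_xf,-\nabla_yf)$ and $G(z)=\|z-\Pi_Z(z-F(z))\|$. A point is an *$\epsilon$-FNE* if $G(z)\le\epsilon$. The function $G$ is $3$-Lipschitz, and $G(z)\le\|a\|$ whenever $z\in S(a)$.

For $L\ge2$, the RNI function and its rescaling are

$$P_L(z)=\max_{\bar z\in Z}\Big\{f(x,\bar y)-f(\bar x,y)-\frac L2\|\bar z-z\|^2\Big\},\qquad Q_L=L\,P_L.\tag{3}$$

The maximand is $(L-1)$-strongly concave. From now on $\bar z=(\bar x,\bar y)$ denotes its maximizer, and we attach to $(z,L)$ the vectors

$$u=(x,\bar y),\qquad v=(\bar x,y),\qquad b=L(u-v).\tag{4}$$

Note that $\|u-v\|=\|z-\bar z\|$.

**Lemma 1.** *Under Assumption 1, the following hold for $z\in Z$ and $L\ge2$.*

1. *$\bar z$ is the fixed point of the $\frac12$-contraction $(x',y')\mapsto\Pi_Z\big(z-\frac1L(\nabla_xf(x',y),-\nabla_yf(x,y'))\big)$.*
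2. *$\nabla P_L(z)=(\nabla_xf(u)-b_x,\ b_y-\nabla_yf(v))$, and $\nabla P_L$ is $6L$-Lipschitz.*
3. *$\frac14\|b\|^2\le Q_L(z)\le\|\nabla f(z)\|^2$.*

*Proof.* Part 1 is the optimality condition of (3). The gradient formula follows from Danskin's theorem, as in Tsaknakis and Hong (2021, Lemma 1). For two points, part 1 gives
$$\|\Delta\bar z\|\le\|\Delta z\|+\tfrac12(\|\Delta z\|+\|\Delta\bar z\|).$$
Hence $\|\Delta\bar z\|\le3\|\Delta z\|$, and the gradient changes by at most $(4L+4)\|\Delta z\|\le6L\|\Delta z\|$.

The maximand in (3) vanishes at $z$, where its gradient is $-F(z)$. Strong concavity therefore gives
$$\frac{L-1}2\|z-\bar z\|^2\le P_L(z)\le\frac{\|\nabla f(z)\|^2}{2(L-1)}.$$
Multiplying by $L$ proves part 3. □

### 2.2 Properties of the RNI Formulation

Assumption 1 is in force throughout this subsection. We first identify what the gradient of $P_L$ measures.

**Proposition 1.** *If $e\in\nabla P_L(z)+\mathcal N_Z(z)$, then*
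$$u\in S\big(b+(e_x,0)\big),\qquad v\in S\big(b-(0,e_y)\big).$$

*Proof.* The gradient formula gives $b_x+e_x\in\nabla_xf(u)+\mathcal N_X(x)$ and $b_y-e_y\in\nabla_yf(v)-\mathcal N_Y(y)$. Optimality of $\bar z$ gives $b_y\in\nabla_yf(u)-\mathcal N_Y(\bar y)$ and $b_x\in\nabla_xf(v)+\mathcal N_X(\bar x)$. Now apply (2). □

**Remark 1.** At a stationary point of $P_L$, both $u$ and $v$ are FNEs of $f_b$. Differentiating (3) in $L$ shows, at any point, that

$$\Gamma:=\partial_LQ_L(z)=P_L(z)-\frac L2\|u-v\|^2=f_b(u)-f_b(v).\tag{5}$$

So if the tilts have values, $\partial_LQ_L$ vanishes at every stationary point. This will let us decrease $L$ at almost no cost.

To use this observation at approximate stationary points, we need a quantitative form of it. Remarkably, none has to be assumed. The proof borrows from symplectic topology the idea of selecting a critical value by a minimax formula (see Viterbo, 1992).

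**Proposition 2.** *Suppose that $f_a$ and $f_{a'}$ have values. Then all $u\in S(a)$ and $v\in S(a')$ satisfy*

$$|f(u)-f(v)-\langle a,u-v\rangle|\le\|a-a'\|.\tag{6}$$

*Proof.* We use the following case of the saddle point theorem (Rabinowitz, 1986, Theorem 4.6). Let $E\in C^1(\mathbb R^n\times\mathbb R^m)$ satisfy $\|\nabla E(z)\|\to\infty$ as $\|z\|\to\infty$. Let $B\subset\mathbb R^m$ be a closed ball about $0$ with $\max_{y\in\partial B}E(0,y)<\inf_xE(x,0)$. Then
$$c(E)=\inf_\psi\max_{y\in B}E(\psi(y))$$
is a critical value of $E$. The infimum is over continuous maps $\psi:B\to\mathbb R^{n+m}$ with $\psi(y)=(0,y)$ on $\partial B$.

Consider the saddle envelope (cf. Grimmer et al., 2020)
$$E_a(z)=\min_{x'\in X}\max_{y'\in Y}\big\{f_a(x',y')+\|x'-x\|^2-\|y'-y\|^2\big\},\qquad z\in\mathbb R^{n+m}.$$
The expression in braces is strongly convex-concave and has a unique saddle point $(x',y')$. Two applications of Danskin's theorem show that $E_a$ is $C^1$, with $\nabla E_a(z)=2(x-x',\,y'-y)$. In particular $\|\nabla E_a(z)\|\ge2\operatorname{dist}(z,Z)$. At a critical point $z=(x',y')$, so $z\in S(a)$ and $E_a(z)=f_a(z)$.

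The function $E_a(\cdot,0)$ is bounded below, while $E_a(0,y)\to-\infty$ as $\|y\|\to\infty$. The theorem thus applies to $E_a$ and $E_{a'}$ with a common ball. Since both games have values, $c(E_a)=f_a(u)$ and $c(E_{a'})=f_{a'}(v)$.

On $Z$ we have $|f_a-f_{a'}-\langle a'-a,v\rangle|\le\|a-a'\|$. This bound passes to the envelopes, and then to their minimax values. The resulting inequality is (6). □

The next result shows that no smooth merit function can have a benign landscape on a semialgebraic game without a value.

**Proposition 3.** *Let $f,X,Y$ be semialgebraic. Suppose that $M:Z\to[0,\infty)$ has a Lipschitz gradient, and that its zero set and its set of stationary points on $Z$ both equal $S(a)$. Then $f_a$ has a value.*

*Proof.* Let $\Lambda>0$ be a Lipschitz constant of $\nabla M$, and put $A(z)=\Pi_Z(z-\nabla M(z)/\Lambda)$. This map is continuous, and $M(Az)\le M(z)-\frac\Lambda2\|Az-z\|^2$. Limit points of orbits are therefore stationary, so $M\to0$ along every orbit.

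Suppose that $S(a)$ splits into two nonempty compact sets at distance $3t>0$. Choose $0<\eta<\Lambda t^2/2$ so that $\{M<\eta\}$ lies in their open $t$-neighborhoods. On this sublevel set, steps are shorter than $t$. Its two parts are thus open and invariant, and every orbit enters exactly one of them. This partitions the connected set $Z$ into two nonempty open sets, a contradiction.

Hence $S(a)$ is a connected compact semialgebraic set. Any two of its points are joined within it by a semialgebraic, and so rectifiable, path (Bochnak et al., 1998). For $z,z'\in S(a)$, the FNE conditions and smoothness give
$$f_a(z)\le f_a(x',y)+\tfrac12\|x-x'\|^2\le f_a(z')+\tfrac12\|z-z'\|^2.$$
Summing over ever finer partitions of the path shows that $f_a$ is constant on $S(a)$. □

We now show how to *increase* $L$ while lowering $Q_L$. Fix an integer $N\ge3$. The *staircase* of $z=(x,y)$ is the list $u_j=(x_j,y_j)$, $0\le j\le N$, with $x_N=x$, $y_0=y$ and

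$$\begin{aligned}x_j&=\Pi_X\Big(x_{j+1}-\frac{\nabla_xf(u_j)}{2N}\Big),&&0\le j<N,\\ y_j&=\Pi_Y\Big(y_{j-1}+\frac{\nabla_yf(u_j)}{2N}\Big),&&0<j\le N.\end{aligned}\tag{7}$$

The two players run in opposite directions of time. The construction is in the spirit of the broken geodesics of Chaperon (1984).

To solve (7), freeze the gradients at a current list and run both recursions. If two lists are at distance $t$ in the norm $\max_j\|\cdot\|$, their images differ by at most $\frac{N-j}{2N}t$ in $x_j$ and $\frac j{2N}t$ in $y_j$. This sweep is therefore a $\frac12$-contraction, and the staircase exists and is unique.

Define its *corners* $z_j=(x_j,y_{j-1})$ for $1\le j\le N$, and put
$$d_j=u_j-u_{j-1},\qquad d=\frac1N\sum_jd_j,\qquad s^2=\sum_j\|d_j-d\|^2.$$

**Proposition 4.** *The corners satisfy*

$$\frac1N\sum_{j=1}^NQ_{2N}(z_j)\le Q_2(z)-2Ns^2.\tag{8}$$

*Moreover, for $1\le j<N$ there is a vector $b_j$ such that*
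$$u_j\in S(b_j),\qquad\|b_j\|\le1,\qquad\|b_j-2Nd\|\le2Ns.$$

*Proof.* By (7) and Lemma 1, the maximizer defining $P_{2N}(z_j)$ is $(x_{j-1},y_j)$. Hence

$$P_{2N}(z_j)=f(u_j)-f(u_{j-1})-N\|d_j\|^2.\tag{9}$$

The payoffs telescope, and $\sum_j\|d_j\|^2=N\|d\|^2+s^2$. Therefore
$$\sum_jP_{2N}(z_j)=f(x,y_N)-f(x_0,y)-\|u_N-u_0\|^2-Ns^2\le P_2(z)-Ns^2,$$
where the inequality tests (3) at $(x_0,y_N)$. Multiplying by $2$ gives (8).

Take $b_j=2N(x_{j+1}-x_j,\ y_j-y_{j-1})$. The projection conditions in (7) are exactly (2) for $u_j$ and $b_j$. Nonexpansiveness of the projections gives $\|b_j\|\le\|\nabla f(u_j)\|\le1$. The last bound follows from the definition of $s$. □

## 3 PROPOSED ALGORITHM AND THEORETICAL ANALYSIS

### 3.1 Preliminaries

Fix a starting point $z^0\in Z$ and an accuracy $\epsilon\in(0,1]$.

**Assumption 2.** *The game $f_a$ has a value whenever $\|a\|\le4\sqrt{Q_2(z^0)}$.*

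By Lemma 1, only tilts of norm at most $4$ are involved.

Inequality (8) gives progress unless the staircase is nearly straight. To exclude this case, call $u_1,\dots,u_k\in Z$ an *$\omega$-progression with step $d$* if there are vectors $b,b_1,\dots,b_k$ with
$$u_j\in S(b_j),\qquad\|b_j\|\le1,\qquad\|b_j-b\|\le\omega,\qquad\|u_{j+1}-u_j-d\|\le\omega$$
for all applicable $j$.

**Assumption 3.** *For some integer $N\ge3$ and some $\omega\in(0,\epsilon/4]$, there is no $\omega$-progression of $N-1$ points whose step has norm at least $\epsilon/(8N)$.*

This assumption concerns only straight lines, so for polynomials it reduces to a question in one variable. Let $f$ have degree $p\ge2$, and let $\hat f$ be its homogeneous part of degree $p$. For $\gamma\in(0,1]$, call $\hat f$ *$\gamma$-definite* if
$$\max\big\{|\langle\nabla_x\hat f(w),w_x\rangle|,\ |\langle\nabla_y\hat f(w),w_y\rangle|\big\}\ge\gamma\|w\|^p\qquad\text{for all }w.$$
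For even $p$, every nonzero multiple of $\|x\|^p-\|y\|^p$ is definite for some $\gamma$. The terms of lower degree are unrestricted.

**Lemma 2.** *If Assumption 1 holds and $\hat f$ is $\gamma$-definite, then Assumption 3 holds with*

$$N=p+3,\qquad\omega=\frac{\gamma r^p}{8p},\qquad\text{where }r=\frac\epsilon{16N}.\tag{10}$$

*Proof.* Suppose that $u_1,\dots,u_{p+2}$ is an $\omega$-progression with $\|d\|\ge2r$. Put $w=(u_{p+1}-u_2)/(p-1)$. Then $\|w-d\|\le\omega\le r$, and every increment $u_{j+1}-u_j$ is within $2\omega$ of $w$. Counting increments from the nearer of $u_2$ and $u_{p+1}$ gives

$$r\le\|w\|\le1,\qquad\|u_{j+2}-(u_2+jw)\|\le p\,\omega\quad(0\le j\le p-1).\tag{11}$$

The points $u_2+jw$ in (11) lie in $Z$ by convexity.

For $2\le j\le p+1$, test the FNE condition at $u_j$ against $x_{j-1}$ and $x_{j+1}$. Since $\|\nabla f(u_j)-b_j\|\le2$, we get
$$|\langle\nabla_xf(u_j)-(b_j)_x,w_x\rangle|\le4\omega.$$
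By (11), the polynomial $\varphi(t)=\langle\nabla_xf(u_2+tw)-b_x,w_x\rangle$ then satisfies $|\varphi(j)|\le(p+5)\omega$ for $j=0,\dots,p-1$.

Its degree is at most $p-1$, and its coefficient of $t^{p-1}$ is $\langle\nabla_x\hat f(w),w_x\rangle$. Taking the $(p-1)$-th finite difference gives
$$|\langle\nabla_x\hat f(w),w_x\rangle|\le\frac{2^{p-1}}{(p-1)!}(p+5)\,\omega\le7p\,\omega<\gamma r^p.$$
The same bound holds for the other player, contradicting definiteness. □

### 3.2 Algorithm

The method alternates between two scales. It raises $L$ from $2$ to $2N$ by moving to a corner of the staircase, which lowers $Q_L$. It then returns $L$ slowly to $2$, taking one projected gradient step for each decrement.

**Algorithm 1** RNI Subdivision and Annealing

**Input:** $z^0,\epsilon,N,K$. Set $z=z^0$ and $h=(2N-2)/K$. Repeat the following round.

1. Compute the staircase $u_0,\dots,u_N$ of $z$.
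2. If $G(u_1)\le3\epsilon/4$, **output** $u_1$.
3. Replace $z$ by a corner $z_j$ that minimizes $Q_{2N}(z_j)$.
4. For $L=2N,\,2N-h,\dots,2+h$, set $z\leftarrow\Pi_Z\big(z-\frac1{6L}\nabla P_L(z)\big)$.

### 3.3 Theoretical Analysis

The key estimate is that a decrement of size $h$ costs only $O(h^2)$.

**Lemma 3.** *Let Assumptions 1 and 2 hold. Suppose that $h>0$, $L-h\ge2$ and $Q_L(z)\le Q_2(z^0)$. Then $z^+=\Pi_Z(z-\nabla P_L(z)/(6L))$ satisfies*
$$Q_{L-h}(z^+)\le Q_L(z)+49h^2.$$

*Proof.* The descent lemma gives $P_L(z^+)\le P_L(z)-3L\|z^+-z\|^2$. The vector
$$e=\nabla P_L(z^+)-\nabla P_L(z)-6L(z^+-z)$$
lies in $\nabla P_L(z^+)+\mathcal N_Z(z^+)$ and has norm at most $12L\|z^+-z\|$. Therefore

$$Q_L(z^+)\le Q_L(z)-\|e\|^2/48.\tag{12}$$

Let $u,v,b,\Gamma$ be attached to $(z^+,L)$ by (4) and (5), and put $\theta=\|u-v\|\le1$. We claim that

$$\Gamma\ge-2\|e\|.\tag{13}$$

If $\|e\|\ge\|b\|$, this follows from $\Gamma\ge-L\theta^2/2\ge-\|b\|/2$. Otherwise, the tilts $a=b+(e_x,0)$ and $a'=b-(0,e_y)$ have norm at most $2\|b\|\le4\sqrt{Q_2(z^0)}$, by Lemma 1 and (12). Since $a-a'=e$, Propositions 1 and 2 give
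$$\Gamma=f(u)-f(v)-\langle a,u-v\rangle+\langle a-b,u-v\rangle\ge-2\|e\|.$$

It remains to change the parameter. A point at distance $t$ from the maximizer in (3) is at distance at most $\theta+t$ from $z^+$. Strong concavity therefore gives
$$\begin{aligned}P_{L-h}(z^+)&\le P_L(z^+)+\max_{t\ge0}\Big\{\frac h2(\theta+t)^2-\frac{L-1}2t^2\Big\}\\&=P_L(z^+)+\frac{h\theta^2}2+\frac{h^2\theta^2}{2(L-h-1)}.\end{aligned}$$
Multiplying by $L-h\ge2$ yields $Q_{L-h}(z^+)\le Q_L(z^+)-h\Gamma+h^2$. Together with (12) and (13),
$$Q_{L-h}(z^+)-Q_L(z)\le-\frac{\|e\|^2}{48}+2h\|e\|+h^2\le49h^2.\qquad\square$$

**Theorem 1.** *Let Assumptions 1–3 hold, and take $K=\lceil1600N^3/\omega^2\rceil$. Algorithm 1 can be implemented to output an $\epsilon$-FNE using*
$$O\big(N^4\omega^{-4}\log(N/\omega)\big)$$
*gradient evaluations and projections. This remains true if each gradient has an error of at most $\delta=c\,\omega^4/N^5$, where $c>0$ is an absolute constant.*

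*Proof.* We track the potential $Q_L(z)$, where $L$ is decreased by $h$ after each gradient step. It is nonnegative and initially at most $1$.

*Exact steps.* Suppose that $G(u_1)>\epsilon/2$, so that $\|b_1\|>\epsilon/2$ in Proposition 4. If $2Ns\le\omega$, then $2N\|d\|\ge\epsilon/2-\omega\ge\epsilon/4$, and $u_1,\dots,u_{N-1}$ is a progression excluded by Assumption 3. Hence $s>\omega/(2N)$. By (8), step 3 lowers the potential by at least $\omega^2/(2N)$.

By Lemma 3, step 4 raises it by at most
$$49Kh^2\le\frac{196N^2}K\le\frac{\omega^2}{8N}.$$
Inductively, the potential never exceeds $Q_2(z^0)$, so that lemma applies at every step.

*Inexact steps.* Iterate the contractions of Lemma 1 and (7) a total of $\lceil\log_2(1/\delta)\rceil$ times whenever they are needed. This gives their fixed points to accuracy $O(\delta)$, even with inexact gradients. Each computed corner or gradient step is then a point of $Z$ within $O(\delta)$ of the exact one taken from the same current point.

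Lemma 1 gives $\|\nabla P_L\|\le4$, so $Q_L$ is $8N$-Lipschitz for $L\le2N$. These errors therefore add $O(KN\delta)=O(c\,\omega^2/N)$ to the potential in a round.

To compare corners, use (9), and compute $f(u_j)-f(u_{j-1})$ by a Riemann sum of $\lceil1/(c\,\omega^2)\rceil$ gradients. Since $\|d_j\|\le1/N$ by (7), this gives $Q_{2N}(z_j)$ with error $O(c\,\omega^2/N)$.

For small $c$, all errors together add at most $\omega^2/(8N)$ per round, and the bound $Q_L(z)\le Q_2(z^0)$ persists. The test in step 2 is accurate to $O(\delta)<\epsilon/4$. If it succeeds, the output is an $\epsilon$-FNE. If it fails, the exact staircase has $G(u_1)>\epsilon/2$.

Every completed round thus lowers the potential by at least $\omega^2/(4N)$. There are at most $4N/\omega^2$ such rounds, each costing $O(K\log(1/\delta))$ evaluations and projections. □

Since $r\ge\epsilon/(40p)$ in (10), Lemma 2 gives the following consequence.

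**Corollary 1.** *Let $f$ be a polynomial of degree $p$ with $\gamma$-definite leading form. Under Assumptions 1 and 2, Algorithm 1 finds an $\epsilon$-FNE using*
$$\tilde O\big(p^8\gamma^{-4}(40p/\epsilon)^{4p}\big)$$
*gradient evaluations and projections.*

By Proposition 3, when $X$ and $Y$ are semialgebraic this covers every such game whose tilts admit *some* smooth merit function without spurious stationary points. That function may be unknown and arbitrarily badly conditioned.

**Remark 2 (approximate values).** Suppose that the FNE payoffs of each tilt in Assumption 2 differ by at most $\Delta$. The right side of (6) then increases by $2\Delta$, and a round loses at most a further $4N\Delta$. Theorem 1 therefore survives when $\Delta\le\omega^2/(32N^2)$. So for every game satisfying Assumptions 1 and 3, either the algorithm stops within the stated bound, or some tilt has two FNEs whose payoffs differ by more than this amount.

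**Remark 3 (stochastic gradients).** Let $T$ be the number of evaluations in Theorem 1. Given unbiased gradients with variance at most $\sigma^2$, batches of size $1+\lceil\sigma^2T/(\beta\delta^2)\rceil$ make every error at most $\delta$ with probability at least $1-\beta$. This follows from Chebyshev's inequality and a union bound. The sample complexity is thus also polynomial and dimension-free.

Without constraints, no condition on the leading form is needed. We state the result without normalization.

**Theorem 2.** *Let $f$ be a polynomial on $\mathbb R^{n+m}$ of degree at most $p$, with $p\ge2$, such that every tilt $f_a$ has exactly one stationary point. Let $g_0=\|\nabla f(z^0)\|>\epsilon>0$. Then $\mathcal K=\{z:\|\nabla f(z)\|\le10g_0\}$ is compact.*

*Let $Z$ be a product of two closed balls containing $\mathcal K$ in its interior. Let $D$ be its diameter, and let $\ell$ be a Lipschitz constant of $\nabla f$ on $Z$. Algorithm 1, run on $Z$ after normalization, finds a point with $\|\nabla f\|\le\epsilon$ using*
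$$\tilde O\big(p^8(40p\,\ell D/\epsilon)^{4p}\big)$$
*gradient evaluations.*

*Proof.* The continuous bijection $\nabla f$ is a homeomorphism by invariance of domain, so $\mathcal K$ is compact. As $Z$ contains a zero of $\nabla f$, normalization gives Assumption 1. We keep the symbols $\epsilon$ and $g_0$ for the normalized quantities, and use (10) with $\gamma=1$.

The game on $Z$ may have additional FNEs on the boundary, so Assumptions 2 and 3 may fail. However, the proof of Theorem 1 uses them only through two facts:

- (a) inequality (6) holds for the pair $u,v$ in Lemma 3;
- (b) the current staircase does not give a progression excluded by Assumption 3.

We prove both by induction along the run, together with the bounds

$$Q_L(z)\le g_0^2,\qquad\|\nabla f(z)\|\le2g_0.\tag{14}$$

These hold initially by Lemma 1. Assume that they hold at the current point.

*All relevant points are interior.* Lemma 1 gives $\|b\|\le2g_0$ and $\|z-\bar z\|\le g_0$, and hence $\|\nabla P_L(z)\|\le7g_0$. An exact gradient step thus has length at most $g_0$. By (12), the points $u,v$ attached to $z^+$ are within $g_0$ of $z^+$. Their gradients have norm at most $4g_0$.

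For the staircase, put $g^*=\max_j\|\nabla f(u_j)\|$. By (7), all $u_j$ and $z_j$ are within $g^*/2$ of $z$. Therefore $g^*\le2g_0+g^*/2$, and their gradients also have norm at most $4g_0$. All these points lie in $\mathcal K\subset\operatorname{int}Z$, where membership of $S(a)$ means $\nabla f=a$.

*Proof of (a).* Put $a_t=a'+t(a-a')$ and $\zeta(t)=(\nabla f)^{-1}(a_t)$ for $t\in[0,1]$. This path runs from $v$ to $u$ inside $\mathcal K$. It is continuous and semialgebraic, so it is $C^1$ outside a finite set. There,
$$\frac d{dt}\big[f(\zeta(t))-\langle a_t,\zeta(t)-v\rangle\big]=-\langle a-a',\zeta(t)-v\rangle.$$
The right side has absolute value at most $\|a-a'\|$. Integrating gives (6).

*Proof of (b).* Suppose that $u_1,\dots,u_{p+2}$ is an $\omega$-progression with $\|d\|\ge2r$ and common vector $b$. Then $\|b\|\le4g_0+\omega\le5g_0$. Define $w$ as in Lemma 2. By (11), the vector polynomial $q(t)=\nabla f(u_2+tw)-b$ satisfies $\|q(j)\|\le(p+1)\omega$ for $j=0,\dots,p-1$.

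The ray $u_2+tw$ meets $\partial Z$ at a time $t^*\in[p-1,1/r]$. That point is outside $\mathcal K$, so $\|q(t^*)\|>5g_0$. But $q$ has degree at most $p-1$, and Lagrange interpolation gives
$$\|q(t^*)\|\le(p+1)\,\omega\,\frac{2^{p-1}}{(p-1)!}\,(t^*)^{p-1}\le3p\,\omega\,r^{1-p}=\frac{3r}8<g_0.$$
This is a contradiction.

*Closing the induction.* By (a), (b) and the proof of Theorem 1, the next computed point $z'$ has potential $Q_{L'}(z')\le g_0^2$. Allowing for the $O(\delta)$ error, it also has $\|\nabla f(z')\|\le5g_0$.

The ball of radius $5g_0$ about any such point lies in $Z$, since a segment of that length cannot leave $\mathcal K$ before reaching $\partial Z$. We may therefore test (3) at $z'-F(z')/(L'+1)$, which gives
$$Q_{L'}(z')\ge\frac{L'}{2(L'+1)}\|\nabla f(z')\|^2\ge\frac13\|\nabla f(z')\|^2.$$
This proves (14) for $z'$. The same ball argument shows that $G=\|\nabla f\|$ at the output. The count in Theorem 1 completes the proof. □

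## 4 EXAMPLES

**Example 1 (a degenerate game).** Let
$$f(x,y)=xy(x^2+y^2)=\tfrac18\big[(x+y)^4-(x-y)^4\big].$$
Its gradient is a bijection, so Theorem 2 applies. The Hessian vanishes at the solution $0$, which rules out uniform nondegeneracy and strong coupling. The function $f(\cdot,y)$ is unbounded below for $y\ne0$, which rules out a two-sided PL inequality. Finally, $\langle F(z),z\rangle=2xy(x^2-y^2)$ takes negative values of order $\|z\|^4$, while $\|F(z)\|^2=O(\|z\|^6)$. So the weak Minty inequality $\langle F(z),z\rangle\ge-\rho\|F(z)\|^2$ fails for every $\rho$.

**Example 2 (higher dimensions).** An injective polynomial self-map of Euclidean space is bijective (Białynicki-Birula and Rosenlicht, 1962). Theorem 2 therefore covers every strictly convex-strictly concave polynomial. It also covers $\langle y,\Phi(x)\rangle+\varphi(x)$ for any polynomial diffeomorphism $\Phi$ and any polynomial $\varphi$. The class is closed under sums in disjoint variables and under invertible linear changes of variables. These changes may mix the players' coordinates, and the algorithm does not need to know them.

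**Example 3 (active constraints).** Every convex-concave game satisfies Assumption 2, but so do others. On $[-1,1]^2$, take
$$f=\lambda xy+(y^2-x^2)(1+2x^2y^2)+2(x^4-y^4)+x^8-y^8.$$
Its leading form is definite. Near $0$ it is strictly concave in $x$ and strictly convex in $y$. On the edges $y=\pm1$ we have $f_{xx}=2+56x^6>0$, and on $x=\pm1$ we have $f_{yy}<0$. For large $\lambda$, also $\det\nabla F>0$ on the square.

The map $w\mapsto F(\Pi_Zw)+w-\Pi_Zw$ then has positive Jacobian determinant on each of its nine pieces. By the P-matrix criterion it is a local homeomorphism of the plane. It is proper, so it is bijective. Every tilt thus has exactly one FNE, and Corollary 1 applies from any starting point after normalization.

## 5 CONCLUSION

We showed that uniqueness of equilibria under linear perturbations makes unconstrained polynomial zero-sum games of fixed degree tractable, with no nondegeneracy assumption. Under constraints, equality of equilibrium payoffs plays the same role for games with a definite leading form. Both results come from varying the regularization parameter of the RNI function.

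Two questions remain open. First, we do not know whether Assumption 3 can be removed from Theorem 1. A small regularizer of higher degree enforces it for any polynomial game, but Assumption 2 must then hold for the regularized game. Second, we do not claim that the exponent $4p$ is optimal, or that it must grow with the degree.
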